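# A Short Proof of the Limit Theorem for Mixed Time Scale Recursive Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bucklew and Kurtz showed that a slow recursive algorithm coupled to a fast one is governed, as the gain tends to zero, by an integral equation driven by the limiting occupation measure of the fast variables. We give a more elementary proof. Every sample path satisfies a one-sided form of the equation exactly, whatever the gain. This inequality survives the limit by monotone convergence, and a change of sign makes it an equality. Neither the Skorohod representation theorem nor a convergence theorem for integrals with varying paths and measures is needed.

## 1 Introduction

An adaptive algorithm with a small gain $\mu$ can usually be written as

$$W_{k+1}=W_k+\mu\times(\text{“drift”}+\text{“noise”}).$$

In a mixed time scale algorithm the drift depends on a rapidly changing state, which is itself driven by $W_k$. The basic result of Bucklew and Kurtz [1, Theorem 2.1] is that, as $\mu\to0$, the noise disappears and the drift is averaged against the occupation measure of the fast state.

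Their proof follows the occupation measure method of Kurtz [5]. Removing the noise is easy. The work lies in the drift integral, where the integrand and the measure are both random and both vary with $\mu$, on a state space that need not be compact. In [1] this is handled by moving to another probability space with the Skorohod representation theorem and applying a convergence lemma for integrals, quoted from earlier work. A related later analysis by Yaji and Bhatnagar [7] treats decreasing gains and a compact fast state space, approximating a set-valued drift from outside by continuous ones.

We avoid proving that the drift integrals converge, and pass to the limit in an inequality instead. The devices involved are classical. The martingale estimate is that of [1]. Approximation from below is the mechanism behind Fatou's lemma for varying measures (Serfozo [6]; Feinberg, Kasyanov and Zadoianchuk [3]), although we do not invoke that lemma. Adding a constant and using both signs is the usual way of deducing dominated convergence from Fatou's lemma. Our contribution is to arrange these around an inequality with no error term.

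Section 2 contains the model, the theorem and the inequality. Section 3 gives two examples concerning the hypotheses, and Section 4 compares the two proofs. The proof is completed in the appendix.

## 2 Development

The algorithm is

$$W_{k+1}=W_k+\mu H(W_k,U_{k+1},\xi_{k+1}),\qquad U_{k+1}=F(U_k,W_k,\eta_{k+1}).\tag{1}$$

Here $W_k\in\mathbb R^d$, $U_k\in E_U$ and $(\xi_k,\eta_k)\in E=E_\xi\times E_\eta$. The spaces are Polish and $H,F$ are measurable. The sequence $(\xi_k,\eta_k)$ is Markov, with transition function $q$, relative to the filtration $\{\mathcal F_k\}$ generated by all four sequences.

Put $S=E_U\times E$ and $Z_k=(U_k,\xi_k,\eta_k)$. The rescaled slow process and the occupation measure are

$$W_\mu(t)=W_{\lfloor t/\mu\rfloor},\qquad \Gamma_\mu=\mu\sum_{k\ge1}\delta_{(Z_k,\,k\mu)} .$$

They take values in the Skorohod space $D=D_{\mathbb R^d}[0,\infty)$ and in the space $\mathcal L$ of measures on $S\times[0,\infty)$ that are finite on each $S\times[0,t]$. The topologies are recalled in the appendix. A family indexed by $\mu$ is *relatively compact* if every sequence $\mu\to0$ has a subsequence along which the family converges in distribution. The limits so obtained are its *limit points*.

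### 2.1 Limit Theorem

For $z=(u,x,y)\in S$ define

$$\hat H(w,z)=\int_E H\big(w,F(u,w,y'),x'\big)\,q(x,y,dx'\times dy').$$

Write $\hat H_k=\hat H(W_k,Z_k)$ and $N_k=H(W_k,U_{k+1},\xi_{k+1})-\hat H_k$, so that

$$W_{k+1}=W_k+\mu(\hat H_k+N_k),\qquad E[N_k\mid\mathcal F_k]=0.\tag{2}$$

The assumptions, with limits taken as $\mu\to0$, are as follows.

**A1)** $\hat H$ is continuous and $B=\sup|\hat H|<\infty$.

**A2)** $\mu^2\sum_{k=1}^{\lfloor t/\mu\rfloor}E|N_k|^2\to0$ for every $t\ge 0$, and $\mu N_0\to0$ in probability.

**A3)** $W_\mu(0)\to w_0\in\mathbb R^d$ in probability.

**A4)** $\{\Gamma_\mu\}$ is relatively compact.

**Theorem 2.1** (Bucklew and Kurtz). *Assume A1–A4. Then $\{(W_\mu,\Gamma_\mu)\}$ is relatively compact. For each limit point $(W,\Gamma)$ there is a measurable process $\gamma_s$, with values in the probability measures on $S$, such that almost surely $\Gamma(dz\times ds)=\gamma_s(dz)\,ds$ and*

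$$W(t)=w_0+\int_0^t\!\!\int_S\hat H(W(s),z)\,\gamma_s(dz)\,ds\qquad\text{for all }t\ge0.\tag{3}$$

See the appendix for the proof.

**Remark 1:** The clause on $N_0$ is not printed in A2 of [1], but the proof there includes the term $k=0$ in the sum, which is a stronger requirement. The clause is automatic if $H$ is bounded or if the initial law does not depend on $\mu$. It costs no generality, because the conclusion implies it: relative compactness with continuous limits forces $W_1-W_0\to0$ in probability, and $|W_1-W_0-\mu N_0|\le B\mu$. Example 2 shows that it cannot be omitted.

**Remark 2:** The line stating A4 is missing from our copy of [1]. We take its meaning from Section 2.2 of that paper, which is devoted to verifying it. Since relative compactness of $\{\Gamma_\mu\}$ is part of the conclusion, no other reading gives a stronger theorem.

### 2.2 The Occupation Measure Inequality

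Define the accumulated drift

$$X_\mu(t)=w_0+\int_0^t\hat H_{\lceil s/\mu\rceil}\,ds .$$

Rounding the index upward matches the interval $((k-1)\mu,k\mu]$ with the atom of $\Gamma_\mu$ at its right end.

**Lemma 2.1** *For every $\mu>0$, every outcome, every $t\ge0$ and every unit vector $a\in\mathbb R^d$,*

$$\int_{S\times[0,t)}\big(B+a\cdot\hat H(W_\mu(s),z)\big)\,\Gamma_\mu(dz\times ds)\;\le\;Bt+a\cdot\big(X_\mu(t)-w_0\big).\tag{4}$$

**Proof.** The right side is the integral over $[0,t]$ of the nonnegative step function $B+a\cdot\hat H_{\lceil s/\mu\rceil}$. The left side is its integral over those intervals $((k-1)\mu,k\mu]$ with $k\ge 1$ and $k\mu<t$. $\square$

We will show that (4) remains true with $(W,W,\Gamma)$ in place of $(W_\mu,X_\mu,\Gamma_\mu)$. The terms $Bt$ then cancel, and the inequalities for $a$ and $-a$ together give (3).

## 3 Applications

Neither example is used in the proof of the theorem.

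**Example 1.** Algorithms containing hard limiters may have a discontinuous drift. Suppose that $\hat H$ is only bounded and measurable, with discontinuity set $\Delta$, and that A2–A4 hold. Lemma 2.1 and Steps 1 and 2 of the proof are unaffected. Let $h=B+a\cdot\hat H$, let $\rho$ be a metric for $\mathbb R^d\times S$, and form the classical Lipschitz minorants

$$h_j(p)=\inf_{p'}\{h(p')+j\rho(p,p')\}.$$

These satisfy $0\le h_j\le h$ and converge to $h$ off $\Delta$. Step 3 gives (7) with $h_j$ in place of $h$, and we may let $j\to\infty$. Hence (3) still holds, almost surely, on the event that $\Gamma\{(z,s):(W(s),z)\in\Delta\}=0$.

**Example 2.** Let $d=1$, let $E_U$ and $E_\eta$ be single points, and let the $\xi_k$ be independent fair signs. Take $W_0=\mu<1$, and let $H(w,u,x)=x/w$ for $0<w<1$ and $H=0$ otherwise. Then $\hat H=0$, and $W_k=\mu+\xi_1$ and $N_k=0$ for all $k\ge1$. Every assumption holds except the clause on $N_0$. But $W_\mu$ jumps by one unit at time $\mu$, so $\{W_\mu\}$ is not relatively compact in $D$.

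## 4 Discussion

The compactness argument and the disintegration of $\Gamma$ are those of [1], written out in full. The simplification is in identifying the limit, where two tools have been removed.

The first is the Skorohod representation theorem. Because (4) holds for every outcome and every gain, we only need to know that a weak limit lies in the closure of the set of possible sample values. No coupling is constructed.

The second is the convergence lemma [1, Lemma 5.1]. The usual proof of such a lemma finds a compact subset of $S$ carrying most of every measure in the sequence, uses uniform continuity there, and bounds the remainder. It must also control the mass at the endpoint $t$. A one-sided bound with a nonnegative integrand needs none of this, since discarding mass can only help. One explicit test function suffices, and the equation is obtained for all $t$ at once.

## 5 Appendix

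Call $g$ a *test function* if it is bounded and continuous on $S\times[0,\infty)$ and vanishes outside some $S\times[0,T]$. Convergence $m_n\to m$ in $\mathcal L$ means that $\int g\,dm_n\to\int g\,dm$ for every test function. Equivalently, the restrictions to $S\times[0,t]$ converge weakly whenever $m(S\times\{t\})=0$. This is the topology used in [1], and it is Polish [4, Section 4.1].

The Skorohod distance between two paths is at most $e^{-T}$ plus their uniform distance on $[0,T]$. Convergence in $D$ to a continuous path is uniform on bounded intervals. We also use three textbook facts about convergence in distribution, written $\Rightarrow$, in a Polish space. All of this is in [2, Chapter 3].

* A sequence is relatively compact if and only if it is tight (Prohorov's theorem).
* If $Y_n\Rightarrow Y$ and the distance from $Y_n$ to $Y_n'$ tends to zero in probability, then $Y_n'\Rightarrow Y$.
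* If $Y_n\Rightarrow Y$ and every $Y_n$ lies in a given closed set, then so does $Y$, almost surely.

**Proof of the theorem:**

*Step 1: Compactness.* Every $X_\mu$ lies in the set $K$ of $B$-Lipschitz paths starting at $w_0$, which is compact by the Arzelà–Ascoli theorem. With $n=\lfloor t/\mu\rfloor$, summing (2) gives

$$W_\mu(t)-X_\mu(t)=W_0-w_0+\mu\sum_{k=0}^{n-1}N_k+\Big[\mu(\hat H_0-\hat H_n)-(t-n\mu)\hat H_{n+1}\Big].$$

The bracket has norm at most $3B\mu$, and Doob's inequality gives

$$E\max_{n\le T/\mu}\Big|\mu\sum_{k=1}^{n-1}N_k\Big|^2\le4\mu^2\sum_{k=1}^{\lfloor T/\mu\rfloor}E|N_k|^2 .$$

So by A2 and A3, for every $T$,

$$\sup_{t\le T}|W_\mu(t)-X_\mu(t)|\to0\quad\text{in probability.}\tag{5}$$

By A4, the compactness of $K$ and Prohorov's theorem, $\{(X_\mu,\Gamma_\mu)\}$ is relatively compact. By (5), so is $\{(W_\mu,\Gamma_\mu)\}$.

Now let $(W_\mu,\Gamma_\mu)\Rightarrow(W,\Gamma)$ along a sequence $\mu\to0$. By (5) again,

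$$(W_\mu,X_\mu,\Gamma_\mu)\Rightarrow(W,W,\Gamma)\quad\text{in }D\times D\times\mathcal L.\tag{6}$$

In particular $W\in K$ almost surely.

*Step 2: The process $\gamma$.* The time marginal of $\Gamma_\mu$ is the nonrandom measure $\mu\sum_{k\ge1}\delta_{k\mu}$, which converges to Lebesgue measure. Taking the marginal is continuous, so the time marginal of $\Gamma$ is almost surely Lebesgue measure.

Thus $P(d\omega)\,e^{-s}\,\Gamma(\omega;dz\times ds)$ is a probability measure under which $(\omega,s)$ has law $P(d\omega)\,e^{-s}ds$. Let $\gamma_s(\omega;dz)$ be a regular conditional distribution of $z$ given $(\omega,s)$, which exists because $S$ is Polish. Integrating $1_G(\omega)1_A(z)1_{[0,t]}(s)e^{s}$ for arbitrary events $G$ shows that $\Gamma(A\times[0,t])=\int_0^t\gamma_s(A)\,ds$ almost surely. Countably many pairs $(A,t)$ determine the measure, so $\Gamma(dz\times ds)=\gamma_s(dz)\,ds$ almost surely.

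*Step 3: The equation.* Let $R\subset D\times D\times\mathcal L$ be the set of all values taken by the triples $(W_\mu,X_\mu,\Gamma_\mu)$. By (6), $(W,W,\Gamma)$ lies almost surely in the closure of $R$. Fix an outcome for which this holds, $W\in K$, and $\Gamma=\gamma_s(dz)\,ds$. Choose points $(\varphi_n,\psi_n,m_n)\in R$ converging to $(W,W,\Gamma)$. Since $W$ is continuous, $\varphi_n$ and $\psi_n$ converge to it uniformly on bounded intervals.

Fix $t\ge0$ and a unit vector $a$, and put $h=B+a\cdot\hat H\ge0$. For $\varepsilon>0$ define

$$g_\varepsilon(z,s)=\min\Big\{1,\frac{(t-s)^+}{\varepsilon}\Big\}\;\min_{|v|\le\varepsilon}h\big(W(s)+v,z\big).$$

This is a test function, because minimizing a jointly continuous function over a fixed compact ball preserves continuity. For large $n$ we have $\sup_{s\le t}|\varphi_n(s)-W(s)|\le\varepsilon$, and hence $g_\varepsilon(z,s)\le1_{\{s<t\}}\,h(\varphi_n(s),z)$. Lemma 2.1 then gives

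$$\int g_\varepsilon\,dm_n\le Bt+a\cdot\big(\psi_n(t)-w_0\big).$$

Let $n\to\infty$, and then $\varepsilon\downarrow0$. The functions $g_\varepsilon$ increase to $1_{\{s<t\}}\,h(W(s),z)$, so monotone convergence yields

$$\int_{S\times[0,t)}h(W(s),z)\,\Gamma(dz\times ds)\le Bt+a\cdot\big(W(t)-w_0\big).\tag{7}$$

Since $\Gamma(S\times[0,t))=t$, the terms $Bt$ cancel, leaving

$$a\cdot\int_0^t\!\!\int_S\hat H(W(s),z)\,\gamma_s(dz)\,ds\le a\cdot\big(W(t)-w_0\big).$$

The same holds for $-a$, so there is equality for every unit vector $a$. This is (3). $\square$
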